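# Stress Curves of Event Counting Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how the probability of $k$ or more events by a fixed horizon can vary when all intensities of a point process are multiplied by a constant. We allow the integrated intensity to diverge at the horizon. For arbitrary intensities, two complete monotonicity conditions are the only restrictions. Under monotone contagion, the possible curves for a given $k\ge2$ are exactly those of doubly stochastic Poisson processes. If there is also no exogenous randomness, they are exactly those of monotone models in which only the first event is contagious. For monotone default networks with continuous, strictly increasing cumulative hazards, we obtain an unbiased estimator of the whole curve whose variance never exceeds that of plain Monte Carlo.

## 1. Introduction

Stress tests of credit portfolios, epidemics and engineered systems often take the same form. One multiplies the intensities of an event timing model by a factor $\varepsilon$ and recomputes the probability $y_k(\varepsilon)$ of at least $k$ events by some horizon. We call $\varepsilon\mapsto y_k(\varepsilon)$ a *stress curve*. This curve also determines the variance of importance sampling by a constant multiple of the intensities, a scheme studied in [CC10]. In a time-homogeneous Markov model it is, up to scale, the distribution function of the $k$th event time.

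The conditional importance sampling (cIS) scheme of Kim and Shkolnik [KS21] suggests that stress curves are far from arbitrary. Their small-intensity regime concerns $y_k(\varepsilon)$ as $\varepsilon\downarrow0$. However, the cIS measure does not depend on $\varepsilon$ at all. The stress level enters the estimator only through the factor $\varepsilon^k\exp(-\varepsilon\int_0^{\tau_k}\overline p_t\,dt)$, where $\overline p$ is the total intensity and $\tau_k$ is the $k$th event time. Hence $\varepsilon^{-k}y_k(\varepsilon)$ is a Laplace transform in every model. We ask which transforms occur, and what contagion and frailty each contribute.

This paper answers the question for three classes of models, in which the integrated intensity is allowed to diverge at the horizon. For arbitrary intensities, the Laplace representations of tail and point probabilities are the only constraints. The other two classes have *monotone* contagion, meaning that additional or earlier events can only hasten later ones. This covers Hawkes processes with an increasing link and nonnegative kernels, as well as the default network of [KS21]. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of a unit Poisson process and fix $k\ge2$. We prove that the curves of monotone models are exactly
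$$y_k(\varepsilon)=\mathrm P(\Gamma_k\le\varepsilon A),\qquad A\in[0,\infty]\text{ independent of }(\Gamma_j),$$
and that the curves of monotone models without frailty are exactly
$$y_k(\varepsilon)=\mathrm P\big(\Gamma_1\le\varepsilon\,c(\Gamma_k/\varepsilon)\big),\qquad c\text{ nonincreasing}.$$
Thus a single stress curve can never show that monotone contagion is present, but it can show that frailty is. Without frailty, a monotone network of any size has the same curve as one event stream in which only the first event matters.

The proof turns the model into an adaptive search of a finite random set. Monotonicity makes the search tree a shelling of a simplicial complex. A theorem of Stanley [Sta77] then replaces the model by $k$ independent exponential variables, and the Brunn–Minkowski inequality identifies the function $c$.

Earlier general results give necessary conditions. Monotone systems of exponential components have lifetimes with increasing failure rate average (IFRA) [BEM66], and so do first passage times of suitable monotone Markov chains [BC83]. The Erlang law is the least variable phase-type law of a given order [AS87]. Our characterization is exact for each $k\ge2$ and recovers the IFRA class as $k\uparrow\infty$. The closest work in method is that of Ball and Provan [BP82], who used Stanley's theorem to bound reliability polynomials of finite static systems. Shellings from search procedures appear in [PB80] and [BKL85]. We take these ideas from that literature. To our knowledge, their application to stochastic intensities and the matching converse are new.

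A related line of research asks whether a contagion model has the same law as a frailty model at one fixed stress level. It goes back to [Fel43], and [HC26] constructs such a representation for Hawkes processes with exponential response. Varying the stress level is a different experiment. We show that two thresholds together can reveal contagion even when the law at each fixed level cannot.

For monotone default networks with continuous, strictly increasing cumulative hazards, we also show how to sample $A$. This gives a conditional Monte Carlo estimator of the entire curve. It is related to graph evolution estimators of static reliability [EGL91], and it rests on a gamma-type identity of the kind found in [MZ96].

Section 2 defines the models. Sections 3 and 4 treat arbitrary and monotone intensities. Section 5 presents the estimator, and Section 6 concludes. All proofs are in Appendix A.

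## 2. Problem Formulation

**2.1. Preliminaries.** Fix a horizon $T>0$ and $n$ event types. A *history* is a finite set $x\subset[0,T)\times\{1,\dots,n\}$ whose points have distinct times. A *specification* consists of a random element $w$, called the frailty, and measurable functions $p^i(t,x,w)\ge0$. Each $p^i$ depends on $x$ only through its points strictly before $t$, and is integrable on $[0,t]$ for every $t<T$. The integral may diverge at $T$, which lets a model force an event. Our converse statements use this freedom.

Under $\mathrm P_\varepsilon$, the frailty has a law that does not depend on $\varepsilon$. Given $w$, events of type $i$ arrive with intensity $\varepsilon p^i$. The specification has *no frailty* if $w$ is constant. We write $\overline p=\sum_ip^i$, let $\overline N_T\le\infty$ count the events before $T$, and set
$$y_k(\varepsilon)=\mathrm P_\varepsilon(\overline N_T\ge k),\qquad \gamma_k(u)=\mathrm P(\Gamma_k\le u).$$

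The standard time change constructs the process from $s_j=\Gamma_j/\varepsilon$. The $j$th event occurs when $\int_0^t\overline p$ reaches $s_j$, provided this happens before $T$, and it has type $i$ with probability $p^i/\overline p$. This rule does not involve $\varepsilon$. Given $s_k=a$, the values $s_1,\dots,s_{k-1}$ are uniform order statistics on $[0,a]$. Hence the *profile*
$$h_k(a)=\mathrm P_\varepsilon(\overline N_T\ge k\mid s_k=a)$$
is free of $\varepsilon$, and
$$y_k(\varepsilon)=\varepsilon^k\int_0^\infty e^{-\varepsilon a}f_k(a)\,da,\qquad f_k(a)=\frac{a^{k-1}}{(k-1)!}\,h_k(a).\tag{1}$$
A curve and its profile determine each other. We identify profiles that agree almost everywhere.

**2.2. Objective.** We wish to describe all stress curves, both in general and under monotone contagion. A specification is *monotone* if it has one of the following two forms.

- It is *insertion-monotone* if $p^i(t,x,w)\le p^i(t,x',w)$ whenever $x\subset x'$.
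- It is *timing-monotone* if each type is a name that defaults at most once, and earlier defaults raise the cumulative hazards of the other names.

To make the second form precise, write $\mathbf t\in[0,T]^n$ for the default times, where $t_j=T$ means survival and ties are allowed. We require $p^i=X^i(t,\mathbf t,w)1_{\{t_i\ge t\}}$. Here $X^i\ge0$ is measurable, locally integrable on $[0,T)$, and depends on $\mathbf t$ only through those $t_j<t$ with $j\ne i$. Finally,
$$\Lambda_i(t,\mathbf t,w)=\int_0^tX^i(s,\mathbf t,w)\,ds$$
must be nonincreasing in each $t_j$.

Hawkes processes with a nondecreasing link and nonnegative kernels are insertion-monotone. The network of [KS21, Section 5.1] is timing-monotone. Indeed, by the additivity of square-root diffusions [SW73], its hazards can be realized as
$$X^i_t=\omega_i\eta^0_t+\overline\eta^{\,i}_t+\sum_{j\ne i}\zeta^{ij}_{t-t_j}1_{\{t_j<t\}}.\tag{2}$$
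Here $\overline\eta^{\,i}$ is the idiosyncratic factor without jumps. The $\zeta^{ij}$ are independent square-root diffusions with parameters $\kappa_i,\sigma_i$, long-run level zero, and initial values $\delta_{ij}$. These paths and $\eta^0$ form the frailty. There is no frailty when all volatilities vanish.

## 3. Arbitrary Intensities

The cIS identities for $\{\overline N_T\ge k\}$ and $\{\overline N_T=k\}$ each produce a Laplace transform. Our first result says that nothing else constrains a stress curve. It is an elementary relative of Rost's description of stopping distributions [Ros71].

**Theorem 3.1.** *Let $y_0=1$.*

*(i) Functions $y_1,y_2,\dots$ on $(0,\infty)$ are the stress curves of a single specification if and only if $\varepsilon^{-j}y_j(\varepsilon)$ and $\varepsilon^{-j}(y_j-y_{j+1})(\varepsilon)$ are completely monotone for every $j\ge0$.*

*(ii) For $k\ge2$, a function $h:(0,\infty)\to[0,1]$ is the profile $h_k$ of some specification if and only if $a^{k-1}(1-h(a))$ is nondecreasing.*

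**Example 1.** (Doubly stochastic Poisson process) If $\overline p$ does not depend on the history, put $A=\int_0^T\overline p_t\,dt$. Then $h_k(a)=\mathrm P(A>a)$ and $y_k(\varepsilon)=\mathrm E\,\gamma_k(\varepsilon A)$ for every $k$.

**Example 2.** (Stress that lowers risk) The profile $h_2(a)=(1-1/a)_+$ satisfies (ii) and gives $y_2(\varepsilon)=e^{-\varepsilon}$. It describes a system that is shut down by an early first event and fails for certain otherwise.

## 4. Monotone Contagion

**4.1. A single threshold.** The next theorem is our main result.

**Theorem 4.1.** *Fix $k\ge2$ and a function $y$ on $(0,\infty)$.*

*(i) The function $y$ is the curve $y_k$ of a monotone specification if and only if $y(\varepsilon)=\mathrm E\,\gamma_k(\varepsilon A)$ for a random variable $A\in[0,\infty]$. Equivalently, $y$ has the form (1) with a nonincreasing profile.*

*(ii) It is the curve $y_k$ of a monotone specification without frailty if and only if*
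$$y(\varepsilon)=\mathrm P\big(\Gamma_1\le\varepsilon\,c(\Gamma_k/\varepsilon)\big)\tag{3}$$
*for a nonincreasing $c:(0,\infty)\to[0,\infty]$. Equivalently, it has the form (1) with profile*
$$h(a)=1-\big(1-c(a)/a\big)_+^{k-1}.\tag{4}$$

*(iii) Each curve in (ii) arises from a one-type insertion-monotone specification without frailty that depends on the history only through the first event time. For every $n\ge k$, each curve in (i) or (ii) also arises from a timing-monotone specification with $n$ names, without frailty in case (ii).*

The forms (3) and (4) agree because $\Gamma_1/\Gamma_k$ is $\mathrm{Beta}(1,k-1)$ and independent of $\Gamma_k$. The theorem does not follow from a pathwise comparison in $s_1,\dots,s_k$. If only late events are contagious, lowering $s_1$ can destroy the tail event.

**Example 3.** (Detectable frailty) In Example 1, let $A$ equal $1$ or $2$ with equal probability. On $(1,2)$ we have $h_k=1/2$, so (4) would force $c(a)=a(1-2^{-1/(k-1)})$, which increases. No monotone model without frailty has this curve, whatever its size and for any $k\ge2$.

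**Remark 4.2.** *By (1) and part (i), every monotone model satisfies*
$$\mathrm E_1\big(e^{-s_k};\,\overline N_T\ge k\big)=2^{-k}y_k(2)\ge2^{-k}y_k(1).$$
*So the exponential factor of the cIS weight is positively correlated with the tail event. For a constant intensity, inequality (15) of [KS21] asserts the opposite, and it therefore needs a further hypothesis. Nothing here relies on it.*

**4.2. Sharp bounds.** Two probabilities at a single stress level confine the whole curve.

**Corollary 4.3.** *(Extrapolation) Let $k\ge2$. Consider an insertion-monotone specification without frailty, with $\mathrm P_1(\overline N_T=0)=e^{-B}$ and $0<B<\infty$. There are $u\in[B,\infty]$ and $v\in[0,B]$ such that*
$$y^-(\varepsilon)=\mathrm P(\Gamma_1\le\varepsilon B,\ \Gamma_k\le\varepsilon u),\qquad y^+(\varepsilon)=\mathrm P(\Gamma_1\le\varepsilon v\ \text{ or }\ \Gamma_k\le\varepsilon B)$$
*both equal $y_k(1)$ at $\varepsilon=1$. Then $y^-\le y_k\le y^+$ on $(0,1]$, and the reverse inequalities hold on $[1,\infty)$. Both bounds are attained by specifications of the same kind with the same $B$.*

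**Remark 4.4.** *Suppose we estimate $y_k(1)$ by simulating under $\mathrm P_\beta$ up to the $k$th event, with $1<\beta<2$. The likelihood ratio is $\beta^{-k}e^{(\beta-1)s_k}$. By (1), the estimator has second moment $[\beta(2-\beta)]^{-k}y_k(2-\beta)$. Corollary 4.3 thus gives its exact best and worst case over that class of models, for given $B$ and $y_k(1)$.*

**Corollary 4.5.** *(IFRA limit) For every curve (3), the function $-\varepsilon^{-1}\log(1-y(\varepsilon))$ is nondecreasing. Conversely, every $y:(0,\infty)\to[0,1]$ with this property is, at its continuity points, a limit of curves (3) as $k\uparrow\infty$.*

**4.3. Consecutive thresholds.** Let $A_k$ be the variable that Theorem 4.1(i) assigns to the threshold $k$. For $k=1$, let it be the integrated intensity in the absence of events. In Example 1 all the $A_k$ have the same law. Self-excitation can move them in only one direction.

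**Theorem 4.6.** *For an insertion-monotone specification, with or without frailty, $h_k\le h_{k+1}$ for all $k\ge1$. That is, $A_k$ increases stochastically with $k$.*

The statement fails for finitely many names, since then $h_{n+1}=0$.

**Example 4.** (Pólya process) Let $\overline p_t=\nu+\delta\overline N_{t-}$ with $\nu,\delta>0$. Then $h_1=1_{(0,\nu T)}$, while $h_2$ has the form (4) with $c(a)=\nu((\nu+\delta)T-a)_+/\delta$. For each fixed $\varepsilon$, this process has the law of a doubly stochastic Poisson process. Yet $h_1\ne h_2$, so no model from Example 1 reproduces both $y_1$ and $y_2$.

## 5. Conditional Monte Carlo

For default networks, the variable $A$ has a direct interpretation. Fix the randomness, and raise the stress level until the $k$th default arrives exactly at the horizon. Then $A$ is the integrated unstressed intensity along that critical path.

> **Algorithm 1** Conditional Monte Carlo for the curve $y_k$
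>
> 1: **for** $m\in\{1,\dots,M\}$ **do**
> 2: &emsp;Draw $w$ and independent standard exponential variables $z_1,\dots,z_n$
> 3: &emsp;At level $\ell$, let name $i$ default when $\ell\Lambda_i$ reaches $z_i$
> 4: &emsp;Find $\ell^*=\inf\{\ell:\text{at least }k\text{ names default before }T\}$
> 5: &emsp;Set $A^{(m)}\leftarrow\int_0^T\overline p_t\,dt$ along the path at level $\ell^*$
> 6: **end for**
> 7: **return** the function $\varepsilon\mapsto M^{-1}\sum_m\gamma_k(\varepsilon A^{(m)})$

**Theorem 5.1.** *Consider a timing-monotone specification with $n\ge k$ names. Suppose that each $\Lambda_i(\cdot,\cdot,w)$ is finite and continuous on $[0,T]^{n+1}$ and strictly increasing in $t$. Let $(\ell^*,A)$ be the output of one trial of Algorithm 1.*

*(i) The product $\ell^*A$ has the law of $\Gamma_k$ and is independent of $A$.*

*(ii) For every $\varepsilon>0$, $\gamma_k(\varepsilon A)$ is unbiased for $y_k(\varepsilon)$. Its variance is at most the plain Monte Carlo variance $y_k(\varepsilon)(1-y_k(\varepsilon))$.*

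*(iii) If $\mathrm EA^{2k}<\infty$, its squared relative error is at most $\mathrm{Var}(A^k)/(\mathrm EA^k)^2$ for every $\varepsilon>0$.*

The network (2) satisfies these assumptions. In particular, $A\le\sum_i\Lambda_i(T,\mathbf 0,w)$ has moments of all orders. Step 4 is a monotone search in one variable, and the theorem assumes that it and the integrals are carried out exactly. The bound in (iii) is uniform in $\varepsilon$, but not in $k$ or $n$.

## 6. Conclusion

We have characterized the stress curves of arbitrary point processes. For each threshold $k\ge2$, we have also characterized those of monotone models with and without frailty. The results give sharp extrapolation bounds and an estimator of the whole curve for continuous monotone networks. We have not characterized the joint family $(y_k)_{k\ge1}$ under monotone contagion, for which Theorem 4.6 supplies only a necessary condition.

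## A. Proofs

The converse statements all use one construction. Put $\psi(t)=t/(T-t)$. A *capped clock* is a one-type specification with
$$\overline p_t=\psi'(t)\,1_{\{\psi(t)<\alpha_t\}},$$
where the cap $\alpha_t\in[0,\infty]$ changes only at events. Its $j$th event occurs at clock time $\psi(\tau_j)=s_j$, provided the earlier events occurred and $s_j$ is below the current cap.

### A.1. Proof of Theorem 3.1

(i) Equation (1) shows that $\varepsilon^{-j}y_j$ is completely monotone. Given $w$ and the first $j$ events, let $\sigma\in[s_j,\infty]$ be the value of $\int_0^T\overline p$ if no further event occurs. Then
$$\mathrm P_\varepsilon(\overline N_T=j)=\varepsilon^j\,\mathrm E\int_{s_1<\dots<s_j}e^{-\varepsilon\sigma}\,1_{\{j\text{ events occur}\}}\,ds,$$
where the expectation is over $w$ and the types. This proves the second condition.

Conversely, Bernstein's theorem gives measures $\mu_j,\nu_j$ on $[0,\infty)$ whose Laplace transforms are $\varepsilon^{-j}y_j$ and $\varepsilon^{-j}(y_j-y_{j+1})$. Here $\mu_0$ is the unit mass at zero. Put $F_j(a)=\mu_j[0,a]$ and $\rho_j(a)=\nu_j[0,a]$. The transforms satisfy $\varepsilon\widehat\mu_{j+1}=\widehat\mu_j-\widehat\nu_j$, so $\mu_{j+1}$ has the density
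$$f_{j+1}=F_j-\rho_j\ge0.\tag{5}$$

Take a capped clock with a random initial cap $\alpha_0$ such that $\mathrm P(\alpha_0\le a)=\rho_0(a)$. If the $j$th event occurs at clock time $s$, reset the cap to
$$\alpha_j(s)=\inf\{a\ge s:\rho_j(a)\ge F_j(s)\}.$$
We claim that the clock time of the $j$th event has density $\varepsilon^je^{-\varepsilon s}f_j(s)$. This is clear for $j=1$. If it holds for $j$, the next event has density $\varepsilon^{j+1}e^{-\varepsilon a}$ times
$$\int_0^af_j(s)1_{\{\alpha_j(s)>a\}}\,ds=\mu_j\{s\le a:F_j(s)>\rho_j(a)\}=F_j(a)-\rho_j(a).$$
The last step uses the continuity of $F_j$ for $j\ge1$. The claim follows from (5), and integration gives the curves $y_j$.

(ii) For any specification, (5) gives
$$\frac{a^{k-1}}{(k-1)!}\,(1-h_k(a))=\int_0^a\frac{s^{k-2}}{(k-2)!}\,(1-h_{k-1}(s))\,ds+\rho_{k-1}(a),$$
which is nondecreasing. Conversely, define $y_k$ from $h$ by (1). Set $y_j=1$ for $j<k$ and $y_j=0$ for $j>k$. Then $\varepsilon^{1-k}(1-y_k)$ is the Laplace–Stieltjes transform of the nondecreasing function $a^{k-1}(1-h(a))/(k-1)!$. The other conditions of (i) are immediate. ∎

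### A.2. Two lemmas

We use the following theorem of Stanley [Sta77]; see also [Sta96, Chapters II and III]. Let $\Delta$ be a finite simplicial complex whose maximal faces $F_1,\dots,F_r$ all have $d$ elements. Suppose that for each $l$ there is $R_l\subset F_l$ such that the subsets of $F_l$ contained in no earlier $F_{l'}$ are exactly those containing $R_l$. Such an ordering is a *shelling*. Let $H_j$ count the indices $l$ with $|R_l|=j$. Then some set of monomials, closed under division, has exactly $H_j$ members of degree $j$ for every $j$. Moreover, $H_1$ is the number of vertices of $\Delta$ minus $d$.

A *search* of a finite set $V$ is a deterministic adaptive procedure that asks questions "is $v\in\omega$?" about an unknown $\omega\subset V$. It never repeats a question and may halt at any time. A *down-set* is a set closed under decreasing coordinates, and $|z|$ denotes the sum of the coordinates of $z$.

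**Lemma A.1.** *Let $\mathcal U\subset2^V$ be closed under supersets. Suppose some search finds $k$ members of $\omega$ if and only if $\omega\in\mathcal U$. Then there is a finite down-set $O\subset\mathbb N_0^k$ such that, for every $q\in(0,1)$,*
$$\mathrm P(\omega\in\mathcal U)=\sum_{m\in O}q^k(1-q)^{|m|}$$
*when $\omega$ contains each element independently with probability $q$.*

*Proof.* We may assume that $\mathcal U$ is nonempty. Stop the search at its $k$th positive answer. Order the successful leaves of the decision tree so that, at each node, the positive branch precedes the negative one. Let $P_l$ and $R_l$ be the elements with positive and negative answers at leaf $l$. Then $|P_l|=k$. Put $F_l=V\setminus P_l$.

The family $\Delta=\{V\setminus\omega:\omega\in\mathcal U\}$ is a simplicial complex. It is partitioned by the intervals $\{F:R_l\subset F\subset F_l\}$, one for each successful leaf.

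Suppose that $\omega$ reaches leaf $l$ and $\omega'\supset\omega$. Then $\omega'\in\mathcal U$, and at the first differing answer $\omega'$ takes the positive branch. So $\omega'$ reaches a successful leaf $l'\le l$. Hence the union of the first $l$ intervals is closed under subsets, and it equals the complex generated by $F_1,\dots,F_l$. This is a shelling with $d=|V|-k$, and thus $H_1\le k$.

Stanley's monomials therefore involve at most $k$ variables. Let $O$ be the set of their exponent vectors. Leaf $l$ has probability $q^k(1-q)^{|R_l|}$, and summing over $l$ gives the formula. ∎

Let $\mathcal C_k$ be the class of curves (3), and let $E=(E_1,\dots,E_k)$ have independent standard exponential coordinates.

**Lemma A.2.** *Let $k\ge2$.*

*(a) For every Borel down-set $D\subset[0,\infty)^k$, the curve $\varepsilon\mapsto\mathrm P(E/\varepsilon\in D)$ lies in $\mathcal C_k$.*

*(b) A continuous function that is a limit of members of $\mathcal C_k$ at every rational $\varepsilon>0$ lies in $\mathcal C_k$.*

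*Proof.* (a) Let $\Sigma=\{z\ge0:|z|=1\}$ and $U_a=a\Sigma\setminus D$. The curve has the form (1) with
$$1-h(a)=\frac{\mathrm{vol}(U_a)}{a^{k-1}\,\mathrm{vol}(\Sigma)},$$
where vol is volume in dimension $k-1$. The complement of $D$ is closed under increasing coordinates, so $U_{a+s}\supset U_a+s\Sigma$.

Put $r(a)=a(1-h(a))^{1/(k-1)}$. Whenever $r(a)>0$, the Brunn–Minkowski inequality gives
$$r(a+s)\ge r(a)+s\qquad(s>0).$$
Let $B=\inf\{a:r(a)>0\}$. On $(B,\infty)$, the function $c(a)=a-r(a)$ is nonnegative and nonincreasing. It is at most $B$ there, since $c(a)\le c(a')\le a'$ for $B<a'<a$. Setting $c=B$ on $(0,B]$ gives (4).

(b) By Helly's selection theorem, a subsequence of the functions $c$ converges pointwise to a nonincreasing limit. Apply dominated convergence in (1) and (4), and then use continuity in $\varepsilon$. ∎

Part (a) is a continuous analogue of Macaulay's theorem on the growth of order ideals [Mac27].

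### A.3. Proof of Theorem 4.1

In Steps 1 and 2, assume that there is no frailty.

**Step 1: a monotone Poisson representation.** For $L<\infty$ we define a space $\mathbb X_L$ of finite measure and a family $\mathcal U$ of finite configurations.

*Insertion-monotone case.* Let $\mathbb X_L=[0,T)\times\{1,\dots,n\}\times(0,L]$. Run through the points $(t,i,z)$ of a configuration $\omega$ in time order. Accept a point if $z\le p^i(t,x)$, where $x$ is the history accepted so far. Let $\mathcal U$ consist of the configurations with at least $k$ accepted points.

By induction in time, enlarging $\omega$ enlarges the accepted set. Thus $\mathcal U$ is closed under supersets. To search a finite set $V\supset\omega$ with distinct times, run through $V$ in time order and ask only about points that would be accepted. This search finds $k$ members exactly when $\omega\in\mathcal U$.

*Timing-monotone case.* Let $\mathbb X_L=\{1,\dots,n\}\times(0,L]$. Let $z_i$ be the lowest point of $\omega$ on line $i$, or $\infty$ if there is none. The default times solve
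$$T_i=\inf\{t<T:\Lambda_i(t,\mathbf T)\ge z_i\},\qquad\inf\emptyset=T.\tag{6}$$
A solution can be built one default at a time, because $\Lambda_i(t,\cdot)$ involves only defaults strictly before $t$. Let $\mathcal U$ consist of the configurations with at least $k$ defaults.

Let $\mathbf T$ and $\mathbf T'$ solve (6) for thresholds $z$ and $z'\le z$. We claim that $\mathbf T'\le\mathbf T$. Otherwise, choose $i$ with $T_i<T_i'$ and with $T_i$ minimal. Every $j$ with $T_j<T_i$ has $T_j'\le T_j$. Hence
$$\Lambda_i(T_i,\mathbf T')\ge\Lambda_i(T_i,\mathbf T)\ge z_i\ge z_i',$$
which contradicts $T_i'>T_i$. It follows that (6) has a unique solution and that $\mathcal U$ is closed under supersets.

To search $V\supset\omega$, consider the unasked points $(i,z)$ on the lines of surviving names. Given the defaults found so far, ask about the one that $\Lambda_i$ reaches first, breaking ties by a fixed order. Halt if none is reached before $T$. The positive answers are exactly the defaults.

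*The limit in $L$.* Let $y^L(\varepsilon)$ be the probability that a Poisson process of rate $\varepsilon$ on $\mathbb X_L$ lies in $\mathcal U$. With $L=\infty$, the two constructions are the Poisson embedding [BM96] and the total hazard construction [SS87]. They produce the law $\mathrm P_\varepsilon$ up to the $k$th event.

In the first case, the truncated run accepts a subset of the points accepted by the full run. It accepts the first $k$ of them once $L$ exceeds their heights. In the second case, the thresholds are unchanged for large $L$. Thus $y^L\to y_k$ pointwise.

**Step 2: necessity in (ii).** Let $V$ be a Poisson process of rate $M$ on $\mathbb X_L$. Keep each of its points independently with probability $q=1-e^{-\varepsilon/M}$. Let $Y_M(\varepsilon)$ be the conditional probability, given $V$, that the kept set lies in $\mathcal U$.

By Step 1, Lemma A.1 applies to $V$ and yields a down-set $O$ that does not depend on $\varepsilon$. The variable $\lfloor ME_i/\varepsilon\rfloor$ equals $m$ with probability $q(1-q)^m$. Hence
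$$Y_M(\varepsilon)=\mathrm P(E/\varepsilon\in D\mid V),\qquad D=\{z\ge0:\lfloor Mz\rfloor\in O\}.$$
By Lemma A.2(a), $Y_M\in\mathcal C_k$ almost surely.

We next show that $Y_M$ concentrates. Its mean is $y^L(Mq)$, which tends to $y^L(\varepsilon)$ as $M\uparrow\infty$. Its second moment is the probability that two conditionally independent thinnings of $V$ both lie in $\mathcal U$. These thinnings have the form $\omega_0\cup\omega_1$ and $\omega_0\cup\omega_2$, where $\omega_0,\omega_1,\omega_2$ are independent Poisson processes with rates $Mq^2$, $Mq(1-q)$ and $Mq(1-q)$.

The first rate tends to zero and the others tend to $\varepsilon$. Since $\mathbb X_L$ has finite measure, $\omega_0$ is empty with probability tending to one. So the second moment tends to $y^L(\varepsilon)^2$, and $Y_M(\varepsilon)\to y^L(\varepsilon)$ in $L^2$.

Along a subsequence, this convergence holds almost surely at all rational $\varepsilon$. Fix one such realization. Lemma A.2(b) gives $y^L\in\mathcal C_k$. A second application, with $L\uparrow\infty$, gives $y_k\in\mathcal C_k$.

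**Step 3: necessity in (i).** Every profile (4) is nonincreasing. With frailty, $h_k$ is the average over $w$ of such profiles. By Fubini's theorem, $\int\phi'h_k\ge0$ for every smooth, compactly supported $\phi\ge0$. So $h_k$ is nonincreasing. Choosing $A\in[0,\infty]$ with $\mathrm P(A>a)=h_k(a)$ turns (1) into $\mathrm E\,\gamma_k(\varepsilon A)$.

**Step 4: the converses.** For (i), use a capped clock with the constant random cap $A$.

For (ii), let $B=\sup\{a:c(a)\ge a\}$, with $\sup\emptyset=0$. Then $c(a)\ge a$ for $a<B$, and $c(a)\le B$ for $a>B$. Start with the cap $B$. If the first event occurs at clock time $s$, reset the cap permanently to
$$\alpha(s)=B\vee\sup\{a:c(a)\ge s\}.$$
The function $\alpha$ is nonincreasing and at least $B$, so the specification is insertion-monotone.

The tail event is $\{s_1<B,\ s_k<\alpha(s_1)\}$. If $s_k<B$, both this event and $\{s_1\le c(s_k)\}$ occur. If $s_k>B$, the two events agree up to a null set. This proves (3).

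To obtain $n\ge k$ names, set
$$X^i_t=\frac{\overline p_t}{n-\#\{j\ne i:t_j<t\}},$$
where $\overline p$ is the capped clock evaluated on the defaults of the other names. Earlier defaults raise the numerator and lower the denominator, so this is timing-monotone. The surviving names have total intensity $\overline p$, so $y_k$ is unchanged. ∎

### A.4. Proofs of Corollaries 4.3 and 4.5

We use a single-crossing argument. Let $y,\tilde y$ have profiles $h,\tilde h$, and suppose that $y(\varepsilon_0)=\tilde y(\varepsilon_0)$. Suppose also that $h\ge\tilde h$ on $(0,a_0)$ and $h\le\tilde h$ on $(a_0,\infty)$. Then $y(\varepsilon)-\tilde y(\varepsilon)$ is a positive multiple of
$$\int_0^\infty(h-\tilde h)(a)\,a^{k-1}e^{-\varepsilon_0a}\big(e^{-(\varepsilon-\varepsilon_0)(a-a_0)}-1\big)\,da.$$
So $y\le\tilde y$ below $\varepsilon_0$ and $y\ge\tilde y$ above it. If $a_0=\infty$, the two curves coincide.

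For Corollary 4.3, note that $B$ is the integrated intensity of the empty history. Every other history has at least this integrated intensity, so $h_k=1$ on $(0,B)$. The tail event requires $s_1\le B$, so $c\le B$ on $(B,\infty)$. Hence $\gamma_k(B)\le y_k(1)\le\gamma_1(B)$, and $u,v$ exist by continuity.

The curves $y^-$ and $y^+$ correspond to
$$c^-=B\,1_{(0,u]},\qquad c^+=B\,1_{(0,B]}+v\,1_{(B,\infty)}.$$
On $(B,\infty)$, each of $c^--c$ and $c-c^+$ is first nonnegative and then nonpositive. The crossing argument gives the bounds, and Step 4 of Appendix A.3 attains them.

For Corollary 4.5, a constant $c\equiv v$ has the curve $1-e^{-\varepsilon v}$. Choose $v\in[0,\infty]$ to match $y$ at $\varepsilon_0$. The crossing argument gives $y(\varepsilon)\ge1-e^{-\varepsilon v}$ for $\varepsilon\ge\varepsilon_0$, which is the first claim.

Conversely, write $y(\varepsilon)=1-\exp(-\varepsilon c(1/\varepsilon))$ with $c$ nonincreasing, and use $c(a/k)$ in (3). Since $\Gamma_k/k\to1$ almost surely, these curves converge to $y$ at its continuity points. ∎

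### A.5. Proof of Theorem 4.6

Let $V$ be finite and let $\Phi:2^V\to2^V$ be increasing. A *$\Phi$-search* repeatedly asks about some unasked element of $\Phi(x)$, where $x$ is the set of members found so far. It halts when there is no such element. Among the answer sequences of length $m$ with $j$ positive answers, let $g_\Phi(j,m)$ be the fraction along which the search asks more than $m$ questions.

**Lemma A.3.** *The value $g_\Phi(j,m)$ does not depend on the order of the search, and it is nondecreasing in $j$.*

*Proof.* In any order, the set of elements asked about is the least set $C$ with $\Phi(C\cap\omega)\subset C$. If $\omega$ contains each element independently with probability $q$, then
$$\mathrm P(|C|>m)=\sum_j\binom mj g_\Phi(j,m)\,q^j(1-q)^{m-j}.$$
These polynomials in $q$ are linearly independent, which proves the first claim.

If $\Phi(\emptyset)$ is empty, then $g_\Phi=0$. Otherwise $g_\Phi(0,0)=1$, and we may ask first about any $v\in\Phi(\emptyset)$. Define maps on subsets of $V\setminus\{v\}$ by
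$$\Phi^+(x)=\Phi(x\cup\{v\})\setminus\{v\},\qquad\Phi^-(x)=\Phi(x)\setminus\{v\}.$$
Conditioning on the first answer gives
$$m\,g_\Phi(j,m)=j\,g_{\Phi^+}(j-1,m-1)+(m-j)\,g_{\Phi^-}(j,m-1).\tag{7}$$
If $\Phi\subset\Phi'$ pointwise, the same $v$ can be used for both maps. Induction on $m$ in (7) then gives $g_\Phi\le g_{\Phi'}$. In particular, $g_{\Phi^-}\le g_{\Phi^+}$.

Write $g^\pm_j=g_{\Phi^\pm}(j,m-1)$. For $0\le j<m$, equation (7) gives
$$m\,[g_\Phi(j+1,m)-g_\Phi(j,m)]=j\,(g^+_j-g^+_{j-1})+(g^+_j-g^-_j)+(m-j-1)(g^-_{j+1}-g^-_j),$$
where terms with a zero coefficient are omitted. Every term is nonnegative, by induction on $m$ and the comparison just proved. ∎

To prove the theorem, we may condition on $w$. Take $\mathbb X_L$ and $V$ as in Appendix A.3, and keep points with probability $q=\varepsilon/M<1$. The time-ordered search of Step 1 is a $\Phi$-search for
$$\Phi(x)=\{(t,i,z)\in V:z\le p^i(t,x)\}.$$
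Put $H^{(k)}_r=\binom{k-1+r}{k-1}g_\Phi(k-1,k-1+r)$. This counts the ways to find a $k$th member after exactly $r$ negative answers. The curves $y^L_k$ of the truncated specification $p\wedge L$ therefore satisfy
$$\varepsilon^{-k}y_k^L(\varepsilon)=M^{-k}\sum_{r\ge0}\mathrm E\big(H^{(k)}_r\big)(1-\varepsilon/M)^r,\qquad0<\varepsilon<M.$$

Lemma A.3 with $m=k-1+r$ gives $kH^{(k+1)}_{r-1}\ge rH^{(k)}_r$ for $r\ge1$. Hence
$$k\,\varepsilon^{-k-1}y^L_{k+1}(\varepsilon)+\frac d{d\varepsilon}\big(\varepsilon^{-k}y^L_k(\varepsilon)\big)$$
is a power series in $1-\varepsilon/M$ with nonnegative coefficients. Since $M$ is arbitrary, it is completely monotone on $(0,\infty)$.

By (1), this function is the Laplace transform of $kf^L_{k+1}(a)-af^L_k(a)$, which must then be nonnegative. As $L\uparrow\infty$, the continuity theorem for Laplace transforms shows that the measures $f^L_j(a)\,da$ converge vaguely to $f_j(a)\,da$. Thus $kf_{k+1}(a)\ge af_k(a)$, which is the inequality $h_{k+1}\ge h_k$. ∎

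### A.6. Proof of Theorem 5.1

(i) Condition on $w$. Let $\mathbf T(\ell)$ solve (6) with thresholds $z/\ell$. By Step 1 of Appendix A.3, it is unique and nonincreasing in $\ell$. Under the present assumptions, the right side of (6) is continuous in $(\ell,\mathbf T)$. Uniqueness and compactness then make $\mathbf T(\ell)$ continuous.

Therefore $e_i(\ell)=\ell\,\Lambda_i(T,\mathbf T(\ell))$ increases continuously and strictly from $0$ to $\infty$. Name $i$ defaults before $T$ exactly when $\ell>\ell_i=e_i^{-1}(z_i)$. So $\ell^*$ is the $k$th smallest of the $\ell_i$.

At any level $\ell\le\ell_i$, replacing $z_i$ by $\infty$ does not change the solution. It follows that ties have probability zero. Indeed, $\ell_i=\ell_j$ forces $z_j=\tilde e_j(\tilde e_i^{-1}(z_i))$, where $\tilde e$ is computed with $z_i=z_j=\infty$.

For a set $J$ of $k$ names, let $\ell_J(z_J)$ and $e_{i,J}(z_J)$ be the values of $\ell^*$ and $e_i(\ell^*)$ when all thresholds outside $J$ are infinite. Both are positively homogeneous of degree one. The names in $J$ have the $k$ strictly smallest levels if and only if $z_i>e_{i,J}(z_J)$ for all $i\notin J$. This is because either condition makes the full and restricted solutions agree up to the critical level.

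On this event, $\ell^*=\ell_J$ and
$$\ell^*A=G_J(z_J):=\sum_{j\in J}z_j+\sum_{i\notin J}e_{i,J}(z_J).$$
Integrating out the thresholds outside $J$ gives, for bounded measurable $\phi$ and $\chi$,
$$\mathrm E\big[\phi(A)\chi(\ell^*A)\big]=\sum_J\int_{(0,\infty)^J}\phi(G_J/\ell_J)\,\chi(G_J)\,e^{-G_J}\,dz_J.$$
Write $z_J=\rho u$ with $u$ in the unit simplex, and substitute $g=\rho\,G_J(u)$. The right side becomes
$$\int_0^\infty\chi(g)\,g^{k-1}e^{-g}\,dg\;\cdot\;\sum_J\int\phi\big(G_J(u)/\ell_J(u)\big)\,G_J(u)^{-k}\,du.$$
This product form proves (i) given $w$. The law of $\ell^*A$ does not depend on $w$, so (i) also holds unconditionally.

(ii) The path at level $\varepsilon$ has the law $\mathrm P_\varepsilon$. Hence
$$y_k(\varepsilon)=\mathrm P(\ell^*<\varepsilon)=\mathrm P(\ell^*A<\varepsilon A)=\mathrm E\,\gamma_k(\varepsilon A).$$
The variance bound holds because the estimator takes values in $[0,1]$.

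(iii) Let $Z$ and $W$ be $\gamma_k(\varepsilon A)$ and $A^k$, each divided by its mean. The ratio
$$\frac{\gamma_k(u)}{u^k}=\frac1{(k-1)!}\int_0^1s^{k-1}e^{-us}\,ds$$
is decreasing. So, as a function of $A$, the difference $W-Z$ changes sign once, from negative to positive, while $W+Z$ increases. Let $b$ be the value of $W+Z$ at the crossing. Since $\mathrm E(W-Z)=0$,
$$\mathrm EW^2-\mathrm EZ^2=\mathrm E\big[(W-Z)(W+Z-b)\big]\ge0.\qquad∎$$
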